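# Sharp Width Exponents for Approximating Cone Projections by Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multivariate Projection Unit (MPU) of Li et al. is an activation function that projects its input onto a second-order cone in $\mathbb R^m$. They proved that no shallow ReLU network equals this map on the whole space, and left open the cost of approximating it. We determine the exponent of this cost in every dimension. Except when the cone is a planar quadrant, uniform accuracy $\varepsilon$ on the unit ball requires, and is achieved by, $\varepsilon^{-\kappa_m+o(1)}$ neurons, where
$$\kappa_2=\tfrac47,\qquad \kappa_3=\tfrac45,\qquad \kappa_4=\tfrac43,\qquad \kappa_m=m-3\quad(m\ge5).$$
No restriction is placed on the weights. For $m\ge3$, the lower bound holds even if each neuron has its own continuous activation. The exponent $4/7$ also applies to every homogeneous piecewise linear function on the plane that is not itself a shallow network, including $\max(0,x_1,x_2)$.

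## 1 Introduction

Most neural networks apply their nonlinearity to one coordinate at a time. Li, Cheng, Lu, Xia, Mo and Huang [1] proposed to act on several coordinates together, by projecting them onto a cone. Their main theorem states that this projection can reproduce ReLU, whereas a shallow ReLU network cannot reproduce the projection. The second assertion concerns exact equality on all of $\mathbb R^m$. For approximation on a compact set, they suggested that the width may explode, and supported this by experiments. How many univariate neurons does it take to replace one projection unit?

Existing theory leaves a wide gap. The projection is Lipschitz, so $O(\varepsilon^{-m})$ neurons suffice [2]. For $m\ge3$, a theorem of Konovalov, Leviatan and Maiorov on radial functions [3] can be applied to a cross-section of the cone, and gives a lower bound of order $\varepsilon^{-2(m-2)/3}$. We close the gap between these exponents. The first is never optimal, and the second is optimal only for $m=4,5$. Appendix F discusses earlier work and the origin of the techniques.

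Our contributions are the following.

- We construct shallow ReLU networks of width $\varepsilon^{-\kappa_m+o(1)}$ that approximate the projection uniformly, including near its vertex.
- We prove matching lower bounds for arbitrary weights. For $m\ge3$, they hold for arbitrary continuous univariate activations.
- We show that every homogeneous piecewise linear function on the plane is either a shallow ReLU network or has width exponent exactly $4/7$.

## 2 Approximating the Multivariate Projection Unit

### 2.1 Motivation: From Exact Representation to Width

An orthogonal change of coordinates does not affect width. We may therefore write $x=(t,h)\in\mathbb R\times\mathbb R^{m-1}$ and take the cone with half-apex angle $\alpha\in(0,\pi/2)$ to be
$$C^{(m)}_\alpha=\{(t,h):|h|\le t\tan\alpha\}.$$
Let $\Pi$ be the Euclidean projection onto it. It is the identity on the cone and vanishes where $t\le-|h|\tan\alpha$. Elsewhere it equals
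$$(t\cos\alpha+|h|\sin\alpha)\,\big(\cos\alpha,\ \sin\alpha\;h/|h|\big).$$
In particular, its axial coordinate is
$$\Pi_t(t,h)=\sin^2\!\alpha\,(t-|h|\cot\alpha)_++\cos^2\!\alpha\,(t+|h|\tan\alpha)_+ .\tag{1}$$

**Definition 1 (Width).** Let $B$ be the closed unit ball. For a scalar or vector valued function $f$, let $W(f,\varepsilon)$ be the least $N$ for which some network
$$\mathcal N(x)=a_0+\sum_{i=1}^N a_i\,\mathrm{ReLU}(w_i\cdot x-b_i)$$
satisfies $\sup_B|f-\mathcal N|\le\varepsilon$. Define $W_{\rm ridge}(f,\varepsilon)$ in the same way using sums $a_0+\sum_{i=1}^N\sigma_i(w_i\cdot x)$, where the $\sigma_i$ are arbitrary continuous functions with values in the target space of $f$.

Clearly $W_{\rm ridge}\le W$. A single MPU computes $\Pi$ exactly, so these quantities measure its advantage over univariate neurons.

### 2.2 Method

For the upper bound, we decompose $\Pi$ into integrals of plane waves. Each piece has a spatial scale and an angular scale. We discretize the directions by random cubature and the wave profiles by linear interpolation. Fine corrections to a profile use fewer directions than coarse ones. All directions at a given level share the same knots, which makes their errors cancel near the vertex.

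For the lower bounds, we use duality. If $\phi$ is supported in $B$ and integrates to zero against constants and against each neuron of $\mathcal N$, then
$$\sup_B|f-\mathcal N|\ \ge\ \Big|\int f\phi\,\Big|\Big/\|\phi\|_1 .\tag{2}$$
Our test functions annihilate the neurons exactly, so the size of the weights plays no role.

### 2.3 Optimal Width for the Cone Projection

**Theorem 1 (Width exponent of the cone projection).** *Fix $m\ge2$ and $\alpha\in(0,\pi/2)$, with $(m,\alpha)\ne(2,\pi/4)$. Then, as $\varepsilon\to0$,*
$$W(\Pi,\varepsilon)=\varepsilon^{-\kappa_m+o(1)},\qquad
\kappa_m=\begin{cases}4/7,&m=2,\\ 4/5,&m=3,\\ 4/3,&m=4,\\ m-3,&m\ge5.\end{cases}$$
*If $m\ge3$, there is moreover $c=c(m,\alpha)>0$ such that $W_{\rm ridge}(\Pi,\varepsilon)\ge c\,\varepsilon^{-\kappa_m}$ for all small $\varepsilon$.*

The upper bound is proved in Appendices A and B, and the lower bounds in Appendices C and D.

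**Remark 1.** Theorem 1 contains the non-representability statement of [1, Theorem 2]. That statement excludes the angle with $\tan\alpha=\sqrt{m-1}$. This angle is a true exception only for $m=2$, where the projection consists of two ReLUs.

**Remark 2.** For $m\ge3$, no continuous univariate activation, fixed or trainable, achieves a better exponent than ReLU. By homogeneity, the results on a ball of radius $R$ follow on replacing $\varepsilon$ by $\varepsilon/R$.

## 3 Extension: Piecewise Linear Activations on the Plane

For $m=2$ the projection is piecewise linear, and the proof applies to the whole class of such activations.

**Theorem 2.** *Let $f:\mathbb R^2\to\mathbb R$ be continuous, positively homogeneous of degree one, and linear on each of finitely many sectors. If $f(x)-f(-x)$ is linear, then $f$ is a shallow ReLU network. Otherwise*
$$W(f,\varepsilon)=\varepsilon^{-4/7+o(1)}.$$

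The proof is in Appendix E.

**Example 1.** The best uniform error for $\max(0,x_1,x_2)$ on the unit disc, using $N$ ReLU neurons in one hidden layer, is $N^{-7/4+o(1)}$.

## 4 Conclusion

Replacing one MPU by a shallow ReLU network costs $\varepsilon^{-\kappa_m+o(1)}$ neurons. Apart from the planar quadrant, the exponent is independent of the angle of the cone. The results concern fixed $m$ and $\alpha$. We have not determined whether the factor $\varepsilon^{o(1)}$ can be replaced by a constant.

## Appendix A: Plane Wave Decomposition of the Projection

We write $\hat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$. Constants in $\lesssim$ and $\asymp$ may depend on the target function, on fixed auxiliary parameters $\eta,k$, and on orders of differentiation. They never depend on $N$, on the scales, or on the network.

### A.1 Spatial scales

Let $f:\mathbb R^m\to\mathbb R$ be Lipschitz and positively homogeneous of degree one. Away from the origin,
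$$\hat f(\rho w)=\rho^{-m-1}g(w),\qquad \rho>0,\quad w\in S^{m-1},$$
for a distribution $g$ on the sphere. We call $g$ the *symbol* of $f$.

Choose a nonnegative $\chi\in C_c^\infty((\frac12,2))$ with $\sum_{\delta\in2^{\mathbb Z}}\chi(\delta\rho)=1$ for $\rho>0$. Define $\hat f_\delta=\chi(\delta|\zeta|)\hat f$. Fourier inversion in polar coordinates gives
$$f_\delta(x)=\big\langle g,\ \delta\psi(w\cdot x/\delta)\big\rangle,\qquad
\psi(s)=(2\pi)^{-m}\int_0^\infty\chi(\rho)\rho^{-2}e^{i\rho s}d\rho .\tag{3}$$
The function $\psi$ is Schwartz. For dyadic $\delta_0\le1$,
$$f(x)=\sum_{\delta_0\le\delta\le1/\delta_0}f_\delta(x)+\text{an affine function}+O\big(\delta_0(1+|x|^2)\big).\tag{4}$$
Indeed, the sum equals $f*\Phi_{\delta_0}-f*\Phi_{2/\delta_0}$ for a Schwartz approximate identity $\Phi_\delta$. The Lipschitz condition gives $\|f-f*\Phi_\delta\|_\infty\lesssim\delta$ and $\|\nabla^2(f*\Phi_\delta)\|_\infty\lesssim1/\delta$.

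Let $\phi\in L^2$ be compactly supported and orthogonal to affine functions. Letting $\delta_0\to0$ in (4) gives
$$\int f\phi=(2\pi)^{-m}\int_0^\infty\rho^{-2}\big\langle g,\hat\phi(-\rho\,\cdot)\big\rangle\,d\rho,\tag{5}$$
whenever the right side converges absolutely. It does so in each use below.

### A.2 Angular scales

Write $w=(\tau,\xi)=(\cos\beta,\omega\sin\beta)$, with $\beta\in[0,\pi]$ and $\omega\in S^{m-2}$. Call $\alpha$, $\frac\pi2\pm\alpha$ and $\pi-\alpha$ the *singular latitudes*. None of them is $0$, $\frac\pi2$ or $\pi$.

**Lemma 1.** *The symbol of each coordinate of $\Pi$ is smooth off the singular latitudes. For $\tau\ne0$, the symbol of $\Pi_t$ is*
$$g(w)=\frac{c}{\tau}\Big[\big(|\xi|^2-\tau^2\cot^2\!\alpha+i0\operatorname{sgn}\tau\big)^{-m/2}-\big(|\xi|^2-\tau^2\tan^2\!\alpha-i0\operatorname{sgn}\tau\big)^{-m/2}\Big]\tag{6}$$
*with $c\neq0$, and the symbols of the other coordinates are $(\xi_j/\tau)g$.*

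*Proof.* For a homogeneous distribution $f$ and $x,\zeta\ne0$, one has $(x,\zeta)\in WF(f)$ if and only if $(\zeta,-x)\in WF(\hat f)$ [4, Theorem 8.1.8]. Off the origin, $\Pi$ is piecewise smooth, with interfaces $t=|h|\cot\alpha$ and $t=-|h|\tan\alpha$. Its wave front set there consists of normals to these interfaces. The normals lie on the singular latitudes, which proves the first claim.

By (1), with $\boldsymbol\delta$ the Dirac distribution,
$$\partial_t^2\Pi_t=\sin^2\!\alpha\ \boldsymbol\delta(t-|h|\cot\alpha)+\cos^2\!\alpha\ \boldsymbol\delta(t+|h|\tan\alpha).$$
For $\operatorname{Re}z>0$, the Poisson kernel formula reads
$$\int_{\mathbb R^{m-1}} e^{-z|h|-i\xi\cdot h}dh=c_m\,z\,(z^2+|\xi|^2)^{-m/2}.$$
Let $z\to i\tau\cot\alpha$ and $z\to-i\tau\tan\alpha$, combine the limits, and divide by $-\tau^2$. This gives (6). The last claim follows from $\partial_t\Pi_{h_j}=\partial_{h_j}\Pi_t$. ∎

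Fix an integer $k>m$ and a small constant $c_0>0$. A *block of level $1$* is a real measure with bounded density on $E=S^{m-1}$. A *block of level $\lambda\in\{2,4,\dots\}$* is a real measure
$$d\mu=\gamma(\beta)p(\omega)\,d\beta\,d\omega$$
on a band $E=I\times S^{m-2}$, where $I=[\beta_0-c_0/\lambda,\beta_0+c_0/\lambda]$ for a singular latitude $\beta_0$, and
$$|p|\le1,\qquad|\gamma|\lesssim\lambda^{m/2}\log\lambda,\qquad
\Big|\int\gamma U\,d\beta\Big|\lesssim\lambda^{m/2-k}\|U^{(k)}\|_\infty\tag{7}$$
for all smooth $U$. In particular $\int\gamma=0$. We take $c_0$ so small that all these intervals stay away from $0,\frac\pi2,\pi$.

**Lemma 2.** *The real and imaginary parts of the symbol of each coordinate of $\Pi$ are sums of blocks, with $O(1)$ blocks at each level.*

*Proof.* Near a singular latitude put $y=\beta-\beta_0$. By Lemma 1, the symbol times the surface element is a function $p(\omega)\in\{1,\omega_1,\dots,\omega_{m-1}\}$ times a sum of smooth multiples of $(y\pm i0)^{-m/2}$. Expand the smooth factors by Taylor's formula. Up to a bounded function, we obtain a linear combination of the distributions $(y\pm i0)^{j-m/2}$ with $0\le j<m/2$.

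This combination equals $\Gamma^{(k)}$ for a continuous function $\Gamma$. For odd $m$, $\Gamma$ is a combination of the functions $(y\pm i0)^{k+j-m/2}$. For even $m$, it is a combination of the functions $y^{k+j-m/2}\log(y\pm i0)$. In both cases
$$|\Gamma^{(l)}(y)|\lesssim|y|^{k-l-m/2}\log(1/|y|)$$
for small $y\ne0$. Put $\gamma_\lambda=\big(\chi(2\lambda|y|/c_0)\,\Gamma\big)^{(k)}$. Leibniz's rule and $k$ integrations by parts give (7). The sum of the $\gamma_\lambda$ over $\lambda\ge2$ equals $\Gamma^{(k)}$ near $y=0$ and is smooth elsewhere. After these sums are subtracted at all singular latitudes, a bounded function remains, and it supplies the blocks of level $1$. ∎

**Lemma 3.** *Let $E$ be the set carrying a block of level $\lambda$, and put $\Theta=\lambda^{\max(4-m,0)/2}$. For every unit vector $v$ and every $s>0$, the set $\{w\in E:|w\cdot v|\le s\}$ has relative surface measure $O(\Theta s)$ in $E$.*

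*Proof.* The claim is immediate if $\lambda=1$, if $m=2$, or if $s$ is bounded below. Otherwise write $v=(t,h)$. The condition implies
$$|t\cot\beta+\omega\cdot h|\lesssim s.$$
Since $|\cot\beta|\asymp1$ and $s$ is small, it can hold only if $|h|\gtrsim1$. For $m\ge4$, the variable $\omega\cdot h$ then has a bounded density, and the claim follows.

Let $m=3$. If $|t|$ is below a small constant, the relevant values of $\omega\cdot h$ lie in $[-|h|/2,|h|/2]$, where its density is again bounded. Otherwise, for each $\omega$, the admissible $\beta$ have relative measure $O(\min(1,\lambda s))$ in $I$. They exist only if $\omega\cdot h$ lies in a fixed interval of length $O(s+1/\lambda)$. On the circle, this has probability $O(\sqrt{s+1/\lambda})$. The product of the two bounds is $O(\lambda^{1/2}s)$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 1

Fix $\eta\in(0,1)$. Let $N$ be a large power of two, and put
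$$L=N^\eta,\qquad \varepsilon=N^{-1/\kappa_m}\ge N^{-2}.$$
Write $X\lessapprox Y$ if $X\lesssim L^{C}Y$ with $C$ depending only on $m$. This notation absorbs powers of $\log N$. Call a quantity *negligible* if it is $O(N^{-3})$ once $k$ is large enough in terms of $m$ and $\eta$.

We construct a network of width $\lessapprox N$ and error $\lessapprox\varepsilon$. Since $\eta$ is arbitrary, this proves the upper bound.

### B.1 Reduction to one block

**Proposition 1.** *Let $\varepsilon\le\delta\le1$, and let $\mu$ be a block of level $\lambda\le L/\delta$. Let $\Psi$ be a real function supported in $[-2L\delta,2L\delta]$, with $|\Psi^{(l)}|\lesssim\delta^{1-l}$ for $0\le l\le k$. Then*
$$x\mapsto\int\Psi(w\cdot x)\,d\mu(w)$$
*can be approximated on $B$, with error $\lessapprox\varepsilon$, by a shallow ReLU network of width $\lessapprox N$.*

We first show that this suffices. Treat each coordinate $f$ of $\Pi$ separately. Apply (4) with $\varepsilon\le\delta_0<2\varepsilon$, and expand each term (3) by Lemma 2. All affine terms together cost two neurons.

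Put $\delta'=\min(\delta,1)$. On $B$, the $k$-th derivative of $\delta\psi(w\cdot x/\delta)$ in $\beta$ is $O(\delta'^{-k})$. By (7), the blocks with $\lambda>L/\delta'$ contribute $O(\delta'^{-m/2}L^{m/2-k})$ in total, which is negligible. There remain $O(\log^2N)$ terms.

If $\delta\le1$, multiply the profile $\delta\psi(s/\delta)$ by a smooth cutoff that equals one for $|s|\le L\delta$ and vanishes for $|s|\ge2L\delta$. Since $\psi$ is Schwartz, the change is negligible. If $\delta>1$, subtract the first-order Taylor polynomial of the profile at zero, which contributes an affine function of $x$. Then cut off outside $[-1,1]$. The result satisfies the hypotheses of Proposition 1 with $\delta=1$.

In both cases we apply the proposition to real and imaginary parts. The rest of this appendix proves it.

### B.2 Random cubature for the directions

For $J\ge1$, set
$$a=a_J=\min\{\lambda^{-1},(J\lambda)^{-1/(m-1)}\},\qquad q=\min\{1,J/\lambda^{m-2}\}.$$
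Partition $E$ into $M$ cells of diameter $O(a)$ and surface measure $\asymp a^{m-1}$. On a sphere, the Voronoi cells of a maximal $a$-separated set have the required size. On a band, take products of such cells in $S^{m-2}$ with $\lceil1/(\lambda a)\rceil$ equal subintervals of $I$. Then
$$qM\asymp J,\qquad |\mu|(Q)\lessapprox\lambda^{m/2-1}/M\quad\text{for each cell }Q.$$
If $q<1$, then $a=1/\lambda$, so each cell contains the whole interval $I$ as a factor. In that case $\mu(Q)=0$.

For each cell there is a random signed measure $\mu_Q$ on $\overline Q$ with the following properties:

- it has $O(1)$ atoms and total variation at most $|\mu|(Q)$;
- its expectation is $\mu|_Q$;
- it agrees with $\mu|_Q$ on all polynomials of degree less than $k$.

To see this, treat the positive and negative parts of $\mu|_Q$ separately. The positive measures on $\overline Q$ with the prescribed moments form a compact convex metrizable set. If there are $D$ moment conditions, an extreme point has at most $D$ atoms. Otherwise we could split it into $D+1$ nonzero parts and perturb their weights in two opposite directions. Choquet's theorem expresses the given measure as an average of extreme points, as required.

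Let $\epsilon_Q$ be Bernoulli variables with mean $q$, make all choices independently, and define
$$\mu_J=q^{-1}\sum_Q\epsilon_Q\,\mu_Q .$$
The expected number of atoms of $\mu_J$ is $O(J)$.

**Lemma 4.** *Let $1\le K\le N$ and $J=N/K$, and suppose that $\delta\le2La_J$. Let $R$ be supported in $[-3L\delta,3L\delta]$, with*
$$|R|\lesssim\delta K^{-2},\qquad \operatorname{Lip}(R)\lesssim K^{-1}.\tag{8}$$
*Then, with probability at least $1-1/N$,*
$$\sup_{x\in B}\Big|\int R(w\cdot x)\,d(\mu_J-\mu)\Big|\lessapprox\varepsilon.$$

*Proof.* Fix $x$ with $r=|x|\in(0,1]$. The integral is the sum of the independent centred variables
$$X_Q=\int R(w\cdot x)\,d\big(q^{-1}\epsilon_Q\mu_Q-\mu|_Q\big).$$
Each measure here has total mass zero, whether $q=1$ or $q<1$. The oscillation of the integrand on a cell is $O(\Omega)$, where
$$\Omega=\min\{\delta K^{-2},\ ra/K\}.$$
Hence $|X_Q|\lesssim(q^{-1}\epsilon_Q+1)\,|\mu|(Q)\,\Omega$. Since $\delta\lessapprox a$, this gives
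$$|X_Q|\lessapprox H:=\frac{\lambda^{m/2-1}a}{NK}.$$

A cell contributes only if it lies in the slab $|w\cdot x/r|\lesssim L\delta/r+a$. By Lemma 3, the total variance $V$ satisfies
$$V\lessapprox\frac{\lambda^{m-2}}{J}\,\Omega^2\min\{1,\ \Theta(\delta/r+a)\}.\tag{9}$$
The two bounds defining $\Omega$ give $\Omega^2\delta/r\le\delta^2aK^{-3}$ and $\Omega^2a\le\delta^2aK^{-4}$. Thus, uniformly in $r$,
$$V\lessapprox\frac{\Theta\,\lambda^{m-2}a^3}{NK^2}.\tag{10}$$
We now check that $V\lessapprox\varepsilon^2$ and $H\lessapprox\varepsilon$.

- **$m\ge5$.** Use $a\le1/\lambda$, $\lambda\le L/\varepsilon$ and $N=\varepsilon^{3-m}$. Then $V\lessapprox\lambda^{m-5}/N\lessapprox\varepsilon^2$ and $H\le\lambda^{m/2-2}/N\lessapprox\varepsilon^{m/2-1}$.
- **$m=4$.** The geometric mean of the two bounds on $a$ gives $a^3\le\lambda^{-2}(K/N)^{1/2}$. So $V\lessapprox N^{-3/2}=\varepsilon^2$. Also $H\le N^{-1}$.
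- **$m=3$.** Use $\Theta=\lambda^{1/2}$ and $a^2\le K/(N\lambda)$. Then $V\lessapprox N^{-5/2}=\varepsilon^2$ and $H\le N^{-3/2}$.
- **$m=2$.** Use $\Theta=\lambda$ and $a\le K/(N\lambda)$. Then (10) gives $V\lessapprox K/N^4$. Bounding the minimum in (9) by one gives $V\lessapprox a^2/(NK^3)\le1/(KN^3)$. The geometric mean of these bounds is $N^{-7/2}=\varepsilon^2$. Also $H\le N^{-2}$.

For any fixed $A$, Bernstein's inequality now gives $|\sum_Q X_Q|\lessapprox\varepsilon$ with probability at least $1-N^{-A}$. As a function of $x$, the sum is always $N^{O(1)}$-Lipschitz. A union bound over a sufficiently fine net in $B$, of size $N^{O(1)}$, completes the proof. ∎

### B.3 Combining directions and knots

For dyadic $K$, let $\Psi_K$ be the piecewise linear interpolant of $\Psi$ on the grid $(\delta/K)\mathbb Z$. It is a combination of $O(LK)$ ReLUs. Both $\Psi-\Psi_K$ and $\Psi_{2K}-\Psi_K$ satisfy (8) and the support condition of Lemma 4.

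Put $J_*=\lambda^{-1}(L/\delta)^{m-1}$. Then $J_*\ge\lambda^{m-2}$ and $a_{J_*}=\delta/L$. Let $K_0$ be the largest power of two not exceeding $\max(1,N/J_*)$. For $K\ge K_0$ we have $N/K\le2J_*$, and therefore $\delta\le2La_{N/K}$. So Lemma 4 applies to every $K\in[K_0,N]$.

Define the network
$$\mathcal N(x)=\int\Psi_{K_0}(w\cdot x)\,d\mu_{N/K_0}+\sum_{\substack{K_0\le K<N\\K\text{ dyadic}}}\int(\Psi_{2K}-\Psi_K)(w\cdot x)\,d\mu_{N/K}.$$
Its expected width is $O(LN\log N)$. Omitting the argument $w\cdot x$, its error is
$$\int\Psi_{K_0}\,d(\mu_{N/K_0}-\mu)+\sum_K\int(\Psi_{2K}-\Psi_K)\,d(\mu_{N/K}-\mu)+\int(\Psi_N-\Psi)\,d\mu .$$

Lemma 4 bounds each term of the middle sum. The last integral is $\lessapprox\lambda^{m/2-1}\delta N^{-2}$. This is $\lessapprox H$ with $K=N$, and hence $\lessapprox\varepsilon$.

For the first integral there are two cases. If $J_*>N$, then $K_0=1$, and $\Psi_1$ itself satisfies (8). If $J_*\le N$, write $\Psi_{K_0}=\Psi-(\Psi-\Psi_{K_0})$ and apply Lemma 4 to the difference. In this case $q=1$ and the cells have diameter $O(\delta/L)$. Taylor's formula and the moment conditions give
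$$\Big|\int\Psi\,d(\mu_{N/K_0}-\mu)\Big|\lesssim\|\mu\|\,\delta L^{-k},$$
which is negligible.

The $O(\log N)$ applications of Lemma 4 hold together with probability $1-o(1)$. By Markov's inequality, the width is $O(LN\log N)$ with probability at least $1/2$. Some realization has both properties. This proves Proposition 1 and the upper bound. ∎

## Appendix C: Proof of the Lower Bound in Theorem 1 for $m\ge3$

We show that every sum of $N$ continuous ridge functions, plus a constant, has error $\gtrsim N^{-1/\kappa_m}$ for the coordinate $\Pi_t$.

### C.1 Test functions for prescribed directions

**Lemma 5.** *Let $d\ge2$, $n\ge1$ and $w_1,\dots,w_N\in S^{d-1}$.*

*(i) There is a homogeneous polynomial $P_n$ of degree $2n$ that vanishes at every $w_i$ and satisfies $0\le P_n\le1$ on the sphere. The spherical mean of $1-P_n$ is $O(Nn^{1-d})$.*

*(ii) Let $P$ be any homogeneous polynomial of degree $2n$ vanishing at every $w_i$. Let $\phi_0\in L^2(\mathbb R^d)$ be radial, supported in a centred ball, and orthogonal to polynomials of degree less than $2n$. Define*
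$$\hat\phi(\zeta)=P(\zeta/|\zeta|)\,\hat\phi_0(\zeta).$$
*Then $\phi\in L^2$ is supported in the same ball. It annihilates affine functions and every continuous ridge function $\sigma(w_i\cdot x)$.*

*Proof.* (i) The homogeneous polynomials of degree $n$ form a space of dimension $D\asymp n^{d-1}$. Choose a basis $e_1,\dots,e_D$, orthonormal for normalized surface measure, such that $e_{l+1},\dots,e_D$ span the polynomials vanishing at all $w_i$. Then $l\le N$. Rotation invariance gives $\sum_je_j^2=D$ on the sphere. Take $P_n=D^{-1}\sum_{j>l}e_j^2$. The mean of $1-P_n$ is $l/D$.

(ii) The entire function $\hat\phi_0$ is a power series in $\zeta\cdot\zeta$ whose first $n$ coefficients vanish. So $\hat\phi_0/(\zeta\cdot\zeta)^n$ is entire. When the Fourier transform of a compactly supported distribution is divided by a polynomial and the quotient is entire, the quotient is the transform of a distribution whose support has the same convex hull [4, Theorem 7.3.2]. Hence $\phi_0=\Delta^nu$ with $u$ supported in the ball, and $\phi=P(\partial)u$.

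The operator $P(\partial)$ kills affine functions. For smooth $\sigma$ we have $P(\partial)\sigma(w_i\cdot x)=P(w_i)\sigma^{(2n)}(w_i\cdot x)=0$. The claim for continuous $\sigma$ follows by uniform approximation. ∎

### C.2 The case $m\ge4$

Put $t_0=\frac12\cos\alpha$ and $r_0=\frac12\sin\alpha$. The slice $\{t=t_0,\ |h|^2\le\frac32r_0^2\}$ lies in $B$. On it, each neuron is either constant or a ridge function of $h\in\mathbb R^{m-1}$. By (1),
$$\Pi_t(t_0,h)=\sin\alpha\cos\alpha\,(r_0-|h|)_++\cos^2\!\alpha\,(t_0+|h|\tan\alpha).$$

Parametrize an annulus by $|h|^2=r_0^2(1+\frac12\cos\vartheta)$, $0\le\vartheta\le\pi$. Let $\phi_0$ be the radial function on this annulus for which $\phi_0\,dh$ pushes forward to $T(\vartheta)\,d\vartheta$, where
$$T(\vartheta)=\sin^2\!\vartheta\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)(-1)^j\cos\big((4n+2j)\vartheta\big).$$
The sum is $\cos(4n\vartheta)$ times the Fejér kernel at $2\vartheta-\pi$. Therefore
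$$\|\phi_0\|_1\le\pi,\qquad\|\phi_0\|_\infty\lesssim n,\qquad\|\phi_0\|_2^2\lesssim n.$$
All frequencies of the cosine polynomial $T$ are at least $2n$. So $\phi_0$ is orthogonal to polynomials of degree less than $2n$.

The function $U(\vartheta)=\sin^2\!\vartheta\ \Pi_t(t_0,h)$ extends to an even, continuous, piecewise smooth periodic function. Its only singularities are at $\pm\pi/2$, where $U'$ has a nonzero jump. Integration by parts gives
$$\int_0^\pi U(\vartheta)\cos(2l\vartheta)\,d\vartheta=c\,(-1)^ll^{-2}+O(l^{-3}),\qquad c\ne0.$$
With $l=2n+j$, the signs cancel those in $T$. Hence $|\int\Pi_t(t_0,h)\phi_0(h)\,dh|\gtrsim1/n$ for large $n$.

Apply Lemma 5 with $d=m-1$ and $P=P_n$. Assume $n^{m-2}\ge CN$, with $C$ so large that the mean of $P_n$ is at least $\frac12$. The rotational average of $\phi$ is this mean times $\phi_0$. Since the target is radial in $h$,
$$\Big|\int\Pi_t(t_0,h)\,\phi(h)\,dh\Big|\gtrsim1/n .$$
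By Plancherel's theorem, $\|\phi-\phi_0\|_2^2\lesssim Nn^{2-m}\|\phi_0\|_2^2\lesssim Nn^{3-m}$. The supports are bounded, so $\|\phi\|_1\lesssim1+\sqrt{Nn^{3-m}}$. Applying (2) on the slice, the error is
$$\gtrsim\frac1{n\big(1+\sqrt{Nn^{3-m}}\big)}.$$
For $m=4$, take $n=\lceil C'N^{1/2}\rceil$ with a large constant $C'$, which gives $N^{-3/4}$. For $m\ge5$, take $n=\lceil C'N^{1/(m-3)}\rceil$, which gives $N^{-1/(m-3)}$. ∎

### C.3 The case $m=3$

Here the obstruction comes from the vertex. Let $g$ be the symbol (6). At both poles it equals $ci(\tan^3\alpha+\cot^3\alpha)\ne0$. Put
$$Z=(|\xi|^2-\tau^2\cot^2\alpha)^2\,(|\xi|^2-\tau^2\tan^2\alpha)^2.$$
Then $Zg$ is a continuous function with nonzero even part. By density of polynomials, there is an even polynomial multiple $Y$ of $Z$ with $\int Yg\ne0$. Multiplying its terms by powers of $|w|^2$, we may take $Y$ homogeneous, of some fixed degree $2l$.

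Take $P_n$ from Lemma 5(i), with $n=\lceil C\sqrt N\rceil$. Since $Yg$ is bounded,
$$\langle g,YP_n\rangle=\int Yg+O(N/n^2).$$
For large $C$, this is bounded away from zero.

On $B$, let $\phi_0$ be $|x|$ minus its best $L^2(B)$ approximation by polynomials of degree less than $2(n+l)$. Extend it by zero. It is radial, and $\int|x|\phi_0=\|\phi_0\|_2^2$. Apply Lemma 5(ii) with $P=YP_n$ and with $n+l$ in place of $n$. Then $\|\phi\|_1\lesssim\|\phi\|_2\lesssim\|\phi_0\|_2$.

The symbol of $|x|$ is a nonzero constant. Applying (5) to the pairs $(\Pi_t,\phi)$ and $(|x|,\phi_0)$ produces the same radial integral. Hence
$$\Big|\int\Pi_t\,\phi\Big|\asymp|\langle g,YP_n\rangle|\int|x|\,\phi_0\gtrsim\|\phi_0\|_2^2 .$$
By (2), the error is $\gtrsim\|\phi_0\|_2$.

It remains to bound this norm. In polar coordinates, $\|\phi_0\|_2^2=2\pi\int_{-1}^1(r|r|-p(r))^2dr$ for an odd polynomial $p$ of degree $O(n)$. Substitute $r=\cos\vartheta$ and use $\sin\vartheta\ge\sin^2\vartheta$. Up to a constant, $\|\phi_0\|_2$ is at least the $L^2(0,\pi)$ distance from
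$$\cos\vartheta\,|\cos\vartheta|\sin\vartheta$$
to the sine polynomials of degree $O(n)$. This function is $C^1$, and its second derivative jumps at $\pi/2$. Three integrations by parts show that its sine coefficients of large even index $j$ have size $\asymp j^{-3}$. Therefore $\|\phi_0\|_2\gtrsim n^{-5/2}\asymp N^{-5/4}$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 1 for $m=2$

Write $w_\theta=(\cos\theta,\sin\theta)$. Off the singular latitudes, (6) becomes
$$g=\frac{c\,\tau\,(\cot^2\alpha-\tan^2\alpha)}{(\xi^2-\tau^2\cot^2\alpha)(\xi^2-\tau^2\tan^2\alpha)}.$$
This function is odd, and it is not identically zero if $\alpha\ne\pi/4$. So the lower bound follows from the next proposition.

**Proposition 2.** *Let $f:\mathbb R^2\to\mathbb R$ be Lipschitz and positively homogeneous of degree one. Suppose that its symbol is smooth on an arc $I$ and on the opposite arc, with $g(\theta+\pi)=-g(\theta)\ne0$ on $I$. Then, for every $\eta\in(0,\frac14)$, every shallow ReLU network of width $N$ has uniform error $\gtrsim N^{-7/4-3\eta}$ on $B$.*

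*Proof.* We may assume that $N$ is large. Shrink $I$ so that $|g-g_0|\le|g_0|/2$ on it, for a constant $g_0\ne0$.

Each nonconstant neuron bends along a line $w_\theta\cdot x=b$. Let $X$ contain both parametrizations $(\theta,b)$ and $(\theta+\pi,-b)$ of each such line. Then $|X|\le2N$.

**Step 1: passage to the space of lines.** Call $F(\theta,b)=\sum_{n\in\mathbb Z}e^{in\theta}F_n(b)$ *symmetric* if it is smooth, vanishes for $|b|\ge1$, and satisfies $F(\theta+\pi,-b)=F(\theta,b)$. We use Helgason's range and support theorems [5, Chapter I, §2] in the following form. If $F$ is symmetric and
$$\int F_n(b)\,b^j\,db=0\qquad\text{whenever }0\le j<|n|,\tag{11}$$
then there is a smooth $u$, supported in $B$, whose integral over each line $w_\theta\cdot x=b$ equals $F(\theta,b)$.

For this $u$, integration by parts gives
$$\int\Delta u(x)\,\mathrm{ReLU}(w_\theta\cdot x-b)\,dx=F(\theta,b).$$
So $\Delta u$ annihilates the network if $F$ vanishes on $X$.

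For any symmetric $F$, let $\tilde F$ be its Fourier transform in $b$. Define $SF\in L^2(\mathbb R^2)$ and a number $\Lambda(F)$ by
$$\widehat{SF}(\rho w_\theta)=-\rho^2\tilde F(\theta,\rho),\qquad
\Lambda(F)=-(2\pi)^{-2}\int_0^\infty\langle g,\tilde F(\cdot,-\rho)\rangle\,d\rho .$$
The distribution $g$ has finite order, so for some fixed $l$,
$$\|SF\|_2+|\Lambda(F)|\lesssim\|F\|_{C^l}.\tag{12}$$
If (11) holds, the Fourier slice theorem gives $SF=\Delta u$, and (5) gives $\int f\Delta u=\Lambda(F)$. By (2), it therefore suffices to find a symmetric $F$ that satisfies (11), vanishes on $X$, and has
$$|\Lambda(F)|\gtrsim1,\qquad\|SF\|_{L^1(B)}\lesssim N^{7/4+3\eta}.\tag{13}$$

We will use the following cutoffs. Given at most $K$ points in a bounded interval, with $K\ge1$, and given $\sigma\in(0,1)$, there is a smooth $\nu$ with values in $[0,1]$, supported in the interval, that vanishes at the points. It equals one outside a subset of the interval of measure at most $\sigma$, and $|\nu^{(j)}|\lesssim(K/\sigma)^j$. To construct it, delete neighbourhoods of radius $c\sigma/K$ of the points and endpoints, and mollify the indicator of the remainder at a smaller comparable scale. For symmetric data, $\nu$ can be taken even.

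**Step 2: a function that vanishes on $X$ and satisfies (13).** Put $\delta=N^{-1/2}$ and $L=N^\eta$. Divide $I$ into equal arcs of length $\asymp L\delta$. At least half of them contain the angles of at most $K\asymp NL\delta=L/\delta$ points of $X$. Call these arcs *good*. On each good arc $I_j$, choose a rescaled copy $\chi_j$ of a fixed nonnegative bump, so that $\int\chi_j\asymp L\delta$.

Let $k$ be a large fixed integer. For each good arc there is $G_j\in C_c^\infty((1,2))$ that vanishes at $b/\delta$ for all $(\theta,b)\in X$ with $\theta\in I_j$, and satisfies
$$\int G_j(s)\frac{ds}s=1,\qquad\int G_j(s)s^r\,ds=0\ \ (0\le r<k),\qquad|G_j^{(r)}|\lesssim K^r\ \ (r\ge0).$$
Indeed, take a cutoff $\nu$ for these points, with $\sigma$ a small constant depending on $k$. The Gram matrix of $s^{-1},1,\dots,s^{k-1}$ for the measure $\nu\,ds$ is then uniformly invertible. So we can take $G_j$ to be $\nu$ times a combination of these functions with bounded coefficients.

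Define the symmetric function
$$F^0(\theta,b)=\sum_{j\text{ good}}\big[\chi_j(\theta)G_j(b/\delta)+\chi_j(\theta+\pi)G_j(-b/\delta)\big].$$
It vanishes on $X$ and near $b=0$. Using $\int_0^\infty e^{i\rho b}d\rho=i/(b+i0)$ and the oddness of $g$, we get
$$|\Lambda(F^0)|=\frac{2}{(2\pi)^2}\Big|\sum_{j\text{ good}}\int g\,\chi_j\,d\theta\Big|\gtrsim1 .$$

The function $F^0$ is bounded and supported in $|b|\le2\delta$. Each derivative in $b$ costs a factor $O(K/\delta)=O(LN)$, and a derivative in $\theta$ costs $O(1/\delta)$. Plancherel's theorem, with interpolation between integer orders, gives
$$\|SF^0\|_2^2\asymp\iint_{\rho>0}\rho^5|\tilde F^0|^2\,d\rho\,d\theta\lesssim\delta(LN)^5$$
and
$$\big\||x|\,SF^0\big\|_2^2\lesssim\iint_{\rho>0}\Big(\rho^3|\tilde F^0|^2+\rho^3|\partial_\theta\tilde F^0|^2+\rho^5|\partial_\rho\tilde F^0|^2\Big)d\rho\,d\theta\lesssim\delta^{-1}(LN)^3+\delta^3(LN)^5 .$$
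Hence $\|(\delta+|x|)SF^0\|_2^2\lesssim L^5N^{7/2}$. Since $\int_B(\delta+|x|)^{-2}dx\lesssim\log N$, the Cauchy–Schwarz inequality shows that $F^0$ satisfies (13).

**Step 3: the conditions (11) almost hold.** For $n\ne0$, put
$$e_n=\sup\Big\{\Big|\int F_n^0\,p\,db\Big|:\ \deg p<|n|,\ \|p\|_{L^2(-1,1)}\le1\Big\}.$$
The Legendre expansion shows that $\|p\|_{L^\infty(-1,1)}\le|n|\,\|p\|_{L^2(-1,1)}$ when $\deg p<|n|$.

Suppose first that $|n|\le L^{-1/2}/\delta$. The function $F^0_n$ is bounded, is supported in $|b|\le2\delta$, and has $k$ vanishing moments. Bernstein's polynomial inequality gives $|p^{(k)}|\lesssim|n|^{k+1}$ on $[-\frac12,\frac12]$. By Taylor's formula,
$$e_n\lesssim|n|(|n|\delta)^k\le NL^{-k/2}.$$

If $|n|>L^{-1/2}/\delta$, put $y=|n|L\delta\ge L^{1/2}$. Integration by parts in $\theta$ gives $e_n\lesssim y^{-j}$ for every $j$. Moreover $N|n|\le N^2y\le y^{1+4/\eta}$.

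Consequently, for any prescribed $A$ we can choose $k$ so that
$$e_n\lesssim(N|n|)^{-A}\qquad(n\ne0).\tag{14}$$
For fixed $N$, the sequence $e_n$ also decays faster than every power of $|n|$.

**Step 4: exact correction.** For $n\ne0$, choose an even cutoff $\nu_n$ on $(-1,1)$, with $\sigma=1/(2n^2)$, that vanishes at the second coordinates of all points of $X$. For $\deg p<|n|$, the sup-norm bound in Step 3 gives
$$\int\nu_n|p|^2\ge\tfrac12\|p\|_{L^2(-1,1)}^2.$$
So there is a unique polynomial $p_n$ of degree less than $|n|$ such that $F_n^0-\nu_np_n$ is orthogonal to all polynomials of degree less than $|n|$. It satisfies $\|p_n\|_{L^2(-1,1)}\le2e_n$. By uniqueness, it has the same parity $(-1)^n$ as $F^0_n$. Put
$$F^1(\theta,b)=\sum_{n\ne0}e^{in\theta}\nu_n(b)p_n(b).$$
By Markov's polynomial inequality, the $C^j$ norm of the $n$-th term is $O((Nn^2)^{j+1}e_n)$. Thus $F^1$ is smooth and symmetric, and it vanishes on $X$. Taking $A=2l+4$ in (14) gives $\|F^1\|_{C^l}\lesssim1/N$.

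The function $F=F^0-F^1$ satisfies (11) exactly and vanishes on $X$. By (12), it still satisfies (13). This proves Proposition 2 and completes the proof of Theorem 1. ∎

## Appendix E: Proof of Theorem 2

The gradient of $f$ is constant on each sector. So $\Delta f=\sum_jc_j\ell_j$, where $\ell_j$ is arclength on the ray through a unit vector $v_j$, and the $v_j$ are distinct. Taking Fourier transforms, the symbol of $f$ is
$$g(w)=i\sum_jc_j\,(w\cdot v_j-i0)^{-1}.$$
By adding rays with coefficient zero, we may assume that the rays come in opposite pairs.

Suppose that opposite rays always have equal coefficients. Subtract one term $\frac12c_j|v_j^\perp\cdot x|$ from $f$ for each pair. The remainder is harmonic, Lipschitz and zero at the origin, so it is linear. Hence $f$ is a shallow ReLU network and $f(x)-f(-x)$ is linear. Conversely, if $f(x)-f(-x)$ is linear, then $\Delta f$ is even, so opposite rays have equal coefficients.

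Now suppose that some opposite pair has unequal coefficients. Off finitely many points, $g$ is the odd function $i\sum_jc_j/(w\cdot v_j)$. It has a pole that does not cancel, so it is not identically zero. Proposition 2 gives the lower bound.

For the upper bound, near each singular point $\theta_0$ the symbol is a combination of $(\theta-\theta_0\pm i0)^{-1}$ and a bounded function. The proof of Lemma 2 decomposes it into a bounded function and measures on arcs of length $\asymp1/\lambda$, which satisfy (7) with $m=2$ and with $\theta$ in place of $\beta$. For $m=2$, neither Lemma 3 nor Appendix B uses the positions of these arcs. They therefore give $W(f,\varepsilon)\le\varepsilon^{-4/7+o(1)}$. ∎

## Appendix F: Related Works

The problem and the qualitative separation come from Li et al. [1]. Other relevant work falls into four groups.

- *Ridge approximation of radial functions.* Oskolkov [8], in the plane, and Konovalov, Leviatan and Maiorov [3], in general dimension, compared $L^2$ ridge approximation of radial functions with polynomial approximation. Our lower bounds for $m=4,5$ can also be deduced from [3]. Appendix C follows the same principle. For $m\ge6$, it obtains a larger exponent by controlling the $L^1$ norm of the test function. For $m=3$, it adapts the principle to the non-radial singularity at the vertex. The rate $N^{-5/4}$ found there also occurs in the approximation of the three-dimensional ball by zonotopes [6, 7]. The concentration of the spectrum of a ridge function on a line also underlies the depth separation of Eldan and Shamir [9].

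- *Rates for function classes.* Yang and Zhou [2] treat Hölder classes, and Siegel [10] proves the uniform rate $N^{-1/2-3/(2m)}$ on the ReLU variation space. Wang [11] determines sharp exponents on critical Besov classes, in Hilbert–Sobolev norms and with bounded output weights. These are worst-case results over classes, and they do not determine the rate for the individual functions studied here.

- *Piecewise linear targets.* Mukherjee and Basu [12] showed that $\max(0,x_1,x_2)$ has no exact shallow ReLU representation. Safran, Reichman and Valiant [13] proved polynomial $L^2$ lower bounds for the maximum function under an exponential bound on the weights. We know of no earlier determination of the uniform exponent in Example 1.

- *Techniques.* Random cubature that preserves moments on small cells goes back to Bourgain and Lindenstrauss [6]. The exchange of directions for knots in Appendix B.3 is in the spirit of Smolyak's sparse grids and of multilevel Monte Carlo methods. The connection between ReLU networks, the Laplacian and the Radon transform, used in Appendix D, was developed by Ongie, Willett, Soudry and Srebro [14].
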